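\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsfonts}
\usepackage{amsmath}

\begin{document}
\title{Convexity Threshold and Holes of the Solvability Set of Single-Fed Power Distribution Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The solvability set of a radial network is convex when all lines have the same $r/x$ ratio. We ask how much of this convexity remains when the ratios differ and the network has loops. Our model consists of PQ-buses and resistive-inductive lines without shunts, fed from the slack bus through one supply line. We prove that every inhomogeneous network of this kind, whatever its topology, loses convexity no later than at an explicit value $P_*$ of the total real injection. If all lines except the supply share one $r/x$ ratio, and the impedance of the meshed parts obeys an explicit bound, then $P_*$ is the exact threshold. For arbitrary ratios we prove a lower bound which tends to $P_*$, uniformly in size and topology, as the impedance of the grid becomes small compared with that of the supply. Below these thresholds a semidefinite program decides solvability all the way to voltage collapse. At large injections the solvability set of an inhomogeneous network fills a vanishing fraction of its convex hull. For an $n$-bus star of identical lines with a mismatched supply it has $2^{\Theta(n^2)}$ holes, the largest possible order.
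\end{abstract}

\section{Introduction}
A vector of power injections is solvable if the Power Flow equations have a solution for it. The boundary of the set $F$ of solvable injections is where voltage collapse takes place. If $F$ is convex, finitely many operating points certify their whole convex hull, and loadability becomes a problem of convex optimization.

Small examples show that $F$ need not be convex \cite{HD,LH,MDH}. Convexity is known for DC networks \cite{Dym,JDS} and for radial AC networks which are homogeneous, i.e.~have a single $r/x$ ratio \cite{DMS,DT}. A real feeder violates the latter assumption already at its transformer. For a 3-bus model Dymarsky and Turitsyn \cite{DT} found that a mismatch of the ratios destroys convexity, but that the part of $F$ with the total real injection below an explicit value stays convex. They asked for analytic bounds of this kind for other networks, and singled out convexity of the realistic operating region as the practical goal.

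Related results come from the exactness of convex relaxations. Gan, Li, Topcu and Low \cite{GLTL} allow arbitrary ratios, but need a radial network, lower voltage limits and upper bounds on individual injections. For a recent development, also radial, see \cite{LP}. The classical conditions for meshed AC networks require phase shifters \cite{Low,LJP}. Fixed-point certificates such as \cite{BZ} apply to any topology, but give only inner approximations of $F$.

We address the question of \cite{DT} for networks of any size and topology with a single supply line. It turns out that the 3-bus formula governs these networks as well, once the angle of the line is replaced by an extreme phase of the impedance matrix. The resulting value $P_*$ always bounds the convexity threshold from above (Theorem 1). It is exact for a homogeneous grid behind a supply with a different ratio, under a bound on the impedance of the meshed parts (Theorem 2). For arbitrary ratios it is asymptotically exact when the supply impedance dominates, as it does for a plant or a microgrid with a weak connection (Theorem 3). Only the total real injection is restricted, so the convex region includes a part of the true boundary of $F$. The notion of a flat edge is taken from \cite{Dym,DT}. The new ingredient is a set of size-independent inequalities that confine the substation voltage at a flat edge in the presence of loops.

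Section \ref{sec2} sets up the model and a sufficient condition for convexity. Section \ref{sec3} proves the bounds on the threshold. In section \ref{sec4} we show that the real solvability set of a lossy meshed network is convex if the conductance of the supply is small enough. Section \ref{sec5} describes $F$ beyond the threshold, and section \ref{sec6} lists what remains open.

\section{Notations and methodology}
\label{sec2}
\subsection{Model and Notations}
There are $n\ge2$ PQ-buses $i=1,\dots,n$ and a slack bus with $V_0=1$. The slack is attached only to bus $1$, the {\it substation}, by a supply line of impedance $z_0=1/y_0=|z_0|e^{j\phi_0}$. The other lines form a connected graph on $1,\dots,n$, the {\it grid}, with impedances $z_e=1/y_e=|z_e|e^{j\phi_e}$. Parallel lines are merged. All angles $\phi_0,\phi_e$ lie in $[0,\pi/2)$ and there are no shunts. These assumptions hold throughout.

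Let $Y$ be the $n\times n$ admittance matrix of the grid alone. For $f\in\mathbb C^n$ and a line $e=(i,k)$ we write $\nabla f=f_i-f_k$. Products of vectors are componentwise, $\mathbf 1$ is the vector of ones, $\mathbf e_i$ are the basis vectors, and sums over $e$ run over the grid. The injections $S_i=P_i+jQ_i$ are
\begin{equation}
\label{PF}
S(V)=V(YV)^*+s(V_1)\mathbf e_1,\quad s(w)=y_0^*(|w|^2-w).
\end{equation}
The solvability set is $F=S(\mathbb C^n)\subset\mathbb C^n=\mathbb R^{2n}$. Summing \eqref{PF} gives the total injection
\begin{equation}
\label{tot}
\begin{gathered}
P_{\rm tot}+jQ_{\rm tot}=s(V_1)+D(V),\\
D(f)=\sum_e y_e^*|\nabla f|^2 .
\end{gathered}
\end{equation}
The quadratic part of $P_{\rm tot}$ is positive definite. Hence $|V|^2\le C(1+|P_{\rm tot}|)$ for some constant $C$, and $F$ is closed. We define the {\it convexity threshold}
\[
P_{\max}=\sup\{P:\ F\cap\{P_{\rm tot}\le P\}\ \text{is convex}\}.
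\]

Let $\alpha\le\beta$ be the smallest and largest values of $\arg D(f)$ over non-constant $f$. These are the extreme phases, in the sense of \cite{WCKQ}, of the impedance matrix of the grid grounded at bus $1$. They lie between the extreme line angles $\phi_e$, and coincide with them if the grid is a tree. Put
\[
\phi=\frac{\alpha+\beta}2,\quad \epsilon=\frac{\beta-\alpha}2,\quad
\delta=\max_{t=\alpha,\beta}|\phi_0-t| .
\]
The grid is homogeneous exactly when $\epsilon=0$, and the whole network exactly when $\delta=0$.

To measure the impedance of the grid, give its lines the positive conductances $g_e=\Re(y_ee^{j\phi})$. Let $R_k$ be the resulting effective resistance between $1$ and $k$, so that
\begin{equation}
\label{res}
|f_k-f_1|^2\le R_kE(f),\qquad E(f)=\sum_e g_e|\nabla f|^2 .
\end{equation}
We set $R=\max_kR_k$ and $\kappa=R/|z_0|$.

Finally, with $P_{\min}=-1/(4\Re z_0)$,
\begin{equation}
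\label{square}
\Re s(w)=P_{\min}+\frac{\Re y_0}4\,\big|2w-1+j\tan\phi_0\big|^2 .
\end{equation}
At the point $w_t=(1+j\cot(\phi_0-t))/2$ this equals
\begin{equation}
\label{Pt}
\begin{split}
P(t)&=P_{\min}+\frac{\Re y_0\,\cos^2t}{4\cos^2\phi_0\sin^2(\phi_0-t)}\\
&=\frac{\cos(2t-\phi_0)}{4|z_0|\sin^2(\phi_0-t)} .
\end{split}
\end{equation}
We put $P(\phi_0)=+\infty$. The function $P(t)$ increases on $[0,\phi_0)$ and decreases on $(\phi_0,\pi/2]$. Call $\omega\ge0$ {\it admissible} if $\delta+\omega<\pi/2$ and $\beta+\omega\le\pi/2$, and define
\begin{equation}
\label{Pstar}
\begin{split}
P_*&=\min\{P(\alpha),P(\beta)\},\\
P_*(\omega)&=\min\{P(\alpha-\omega),P(\beta+\omega)\}.
\end{split}
\end{equation}
For $\alpha=\beta=0$ we get $P_*=(\Re y_0)|y_0|^2/(4(\Im y_0)^2)$, the value found for the 3-bus model in \cite{DT}.

\subsection{Sufficient Condition for Convexity}
For $c\in\mathbb C^n$ and $\mu\in\mathbb R^n$, $\mu\ge0$, consider the Hermitian form
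\begin{equation}
\label{q}
q(f)=\Re\sum_e y_e\nabla(cf^*)\nabla f-\sum_i\mu_i|f_i|^2 .
\end{equation}
Its first term equals $\Re\sum_ic_if_i^*(Yf)_i$. We call a triple $(c,\mu,\gamma)$ with $|c_1|=1$ and real $\gamma$ {\it flat} if $q(f)+\gamma|f_1|^2$ is positive semi-definite and has a null vector $f\ne0$ with $f_1=0$. Taking $f=\mathbf 1$ shows that $\gamma\ge0$. This is a variant of the flat edge of \cite{Dym,DT} which involves only the grid. The {\it margin} $\Delta\in[0,\pi/2]$ of the triple is defined by
\[
\sin\Delta=\max\Big\{0,\ \min_{t=\alpha,\beta}\Re(c_1e^{-jt})\Big\}.
\]

Let $K$ be the set of all pairs $(S,v)=(\langle S(V)\rangle,\langle VV^*\rangle)$, where $\langle\cdot\rangle$ is the average over a random vector $V$ with finite second moments. It is convex. The pair depends only on $\langle V\rangle$ and $\langle VV^\dagger\rangle$, which are subject only to $\langle VV^\dagger\rangle\succeq\langle V\rangle\langle V\rangle^\dagger$. Thus $K$ is the usual semidefinite relaxation. As is done for homogeneous trees in \cite{DMS}, we look for a solution by maximizing the voltages over the relaxation.

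\noindent{\bf Lemma 1.} Let $\omega$ be admissible, and suppose that every flat triple with $\Delta>\omega$ satisfies
\begin{equation}
\label{cond}
|z_0|\gamma\cos(\delta+\omega)\ge\sin(\Delta-\omega).
\end{equation}
Then for every $(S,v)\in K$ with $P_{\rm tot}<P_*(\omega)$ there is $U\in\mathbb C^n$ with $S(U)=S$ and $|U_i|^2\ge v_i$ for all $i$. In particular $P_{\max}\ge P_*(\omega)$.\\
{\bf Proof.} For fixed $S$ the possible moments form a compact set. Choose $(S,v')\in K$ with $v'\ge v$ and maximal $\sum v'_i$, and let $V$ be a random vector representing it. Separate $K$ from the disjoint convex set $\{(S,v''):v''_i>v'_i\ \text{for all}\ i\}$. This gives $(c,\mu)\ne0$ with $\mu\ge0$ such that $V$ almost surely minimizes
\[
\Re\,c^\dagger S(f)-\sum_i\mu_i|f_i|^2=H(f)-\Re\big((c_1y_0)^*f_1\big)
\]
over $f\in\mathbb C^n$. Here $H(f)=q(f)+\Re(c_1y_0)|f_1|^2$, and we use the same letter for the matrix of this form. Since a minimum exists, $H\succeq0$.

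If $c_1=0$, then $H(\mathbf 1)=-\sum\mu_i$ forces $\mu=0$ and $H\mathbf 1=(Yc)^*/2=0$. Then $c$ is constant, hence zero, a contradiction. So we may normalize $|c_1|=1$.

Any minimizer $U$ satisfies $HU=c_1y_0\mathbf e_1/2\ne0$, and therefore $H(U)=U_1^*c_1y_0/2>0$. With $\theta=\arg U_1$ this means $c_1=e^{j\psi}$, $\psi=\theta+\phi_0$. The Cauchy--Schwarz inequality $|f^\dagger HU|^2\le H(f)H(U)$ reads
\begin{equation}
\label{CS}
H(f)\ge |y_0||f_1|^2/(2|U_1|).
\end{equation}
If $H\succ0$, then $V=U$ almost surely and we are done.

Suppose $H$ is singular. By \eqref{CS} its null vectors vanish at bus $1$, and $(c,\mu,\gamma)$ is flat with
\begin{equation}
\label{gamma}
|z_0|\gamma=\cos\theta-1/(2|U_1|).
\end{equation}
Also $V_1=U_1$ almost surely, so $P_{\rm tot}\ge\Re s(U_1)$ by \eqref{tot}. We will get a contradiction by showing $\Re s(U_1)\ge P_*(\omega)$.

Since $\gamma\ge0$, we can take $|\theta|<\pi/2$. Put $t=\alpha-\omega$ if $\psi\ge\phi$, and $t=\beta+\omega$ otherwise. Then $|\phi_0-t|\le\delta+\omega$ and $|\psi-t|<\pi$. Either $\cos(\psi-t)\le0$, or $\Delta>\omega$ and $\cos(\psi-t)=\sin(\Delta-\omega)$. In both cases
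\[
\cos(\theta+\phi_0-t)\le|z_0|\gamma\cos(\phi_0-t).
\]
By \eqref{gamma} this is $2\Im U_1\sin(\phi_0-t)\ge\cos(\phi_0-t)$. In particular $t\ne\phi_0$, and
\[
(2\Im U_1+\tan\phi_0)\sin(\phi_0-t)\ge\cos t/\cos\phi_0\ge0 .
\]
Squaring and using (\ref{square},\ref{Pt}) gives $\Re s(U_1)\ge P(t)\ge P_*(\omega)$.

The lemma gives more than convexity. Whenever it applies, a single semidefinite program decides solvability below $P_*(\omega)$ and returns a solution. Moreover, this part of $F$ remains convex if arbitrary lower limits are imposed on the voltage magnitudes.

\section{Convexity Threshold of Full Solvability Set}
\label{sec3}
\subsection{Non-convexity of inhomogeneous networks}
We start with the upper bound. The idea is that a suitable constant vector $c$ exposes a non-convex face of $F$, regardless of the topology.

\noindent{\bf Theorem 1.} For every inhomogeneous network $P_{\max}\le P_*<\infty$. In particular $F$ is not convex.\\
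{\bf Proof.} By the monotonicity of $P(t)$, we have $P_*=P(t)$ with either $t=\alpha<\phi_0$ or $t=\beta>\phi_0$. Take the number $c=je^{jt}$ in the first case and $c=-je^{jt}$ in the second. Then $\Re(cy_0)>0$, and the form $\Re(c^*D)$ is positive semi-definite. Its null vectors with $u_1=0$ form a complex space $\mathcal N$ of dimension $k\ge1$.

The function $\Re(c^*s(w))$ is minimal only at $w=cy_0/(2\Re(cy_0))=w_t$. By \eqref{tot} the minimizers of $\Re(c^*\sum S_i)$ are therefore $V=w_t(\mathbf 1+u)$, $u\in\mathcal N$. The corresponding face of $F$ consists of the points
\[
s(w_t)\mathbf e_1+|w_t|^2\big[(Yu)^*+u(Yu)^*\big],\qquad u\in\mathcal N .
\]
At $u=0$ we have $P_{\rm tot}=P_*$. The linear terms $(Yu)^*$ span a real space of dimension $2k$, and their components sum to zero. The components of the quadratic term sum to $D(u)$, which is non-zero for $u\ne0$. Hence the image of any neighborhood of $u=0$ has affine dimension at least $2k+1$.

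If $F\cap\{P_{\rm tot}\le P\}$ were convex for some $P>P_*$, the face would contain a simplex of dimension $2k+1$. This is impossible for a polynomial image of $\mathbb R^{2k}$.

\subsection{Homogeneous grids with arbitrary supply}
Let all lines of the grid have the same angle $\phi$, which may differ from $\phi_0$. Decompose the grid into blocks, i.e.~bridges and maximal 2-connected subgraphs. Every block has an entry bus $p$, the one closest to the substation. Let $\rho$ be the maximum of $R_k-2R_p$ over all blocks containing a cycle and all their buses $k$, with $\rho=0$ for a tree. Clearly $\rho\le R$.

In Lemmas 2 and 4 we replace $y_e\to y_ee^{j\phi}$ and $c\to ce^{-j\phi}$. This leaves $q$ unchanged and makes $\Re y_e=g_e$.

\noindent{\bf Lemma 2.} For a homogeneous grid every flat triple with $\Delta>0$ satisfies $\rho\gamma\ge\sin\Delta$.\\
{\bf Proof.} Now $y_e=g_e>0$. Put $a_i=\Re c_i$, so that $a_1=\sin\Delta$. As in Lemma 1 of \cite{DT}, all $a_i$ are positive. Indeed, the diagonal entry at $i\ne1$ gives $a_i\ge0$. If $a_i=0$, the whole row vanishes, so $a_k=0$ at the neighbors of $i$, and this propagates to bus $1$. Introduce
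\[
u_i=\sqrt{a_i}\,f_i,\qquad G_{ik}=\frac{c_i+c_k^*}{2\sqrt{a_ia_k}} .
\]
The matrix $G$ is Hermitian of rank at most two, with $G_{ii}=1$ and $|G_{ik}|\ge1$. A line $e=(i,k)$ contributes $g_e[u]_{ik}$ to $q$, where
\[
[u]_{ik}=|u_i|^2+|u_k|^2-2\Re(G_{ik}u_i^*u_k).
\]

First we reduce the problem to one block. Let $B$ be a block nearest to the substation on which the null vector is not identically zero. The null vector vanishes at its entry bus $p$. Let $B^+$ consist of the buses of $B$ other than $p$ and all buses behind them. On vectors with $f_p=0$ the form splits into two non-negative parts, one for $B^+$ and one for the other buses. So we may assume that the null vector is supported on $B^+$. If $B$ is a single line $(p,k)$, then row $p$ of the matrix shows that its $(p,k)$ entry vanishes (this is the usual argument for trees, cf.~\cite{Holst}). Since $G_{pk}\neq0$, the block $B$ contains a cycle.

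Next we minimize the form over all variables outside $B$. For $k\in B\setminus\{p\}$, the part of the grid behind $k$, together with the term $\mu_k$, contributes $-\lambda_k|u_k|^2$. Here $\lambda_k$ is finite because the form is non-negative, and $\lambda_k\ge0$ because we may take $f$ constant on that part. The remaining terms, including $\gamma|f_1|^2$, contribute at most $g|u_p|^2$ with
\[
g=\gamma/(a_1+\gamma R_p).
\]
For $p=1$ this follows by taking $f$ constant. For $p\ne1$ take $f$ with $Yf=(f_p-f_1)(\mathbf e_p-\mathbf e_1)/R_p$. The contribution is then at most $\gamma|u_1|^2/a_1+[u]_{1p}/R_p$, and minimizing over $u_1$ with $|G_{1p}|\ge1$ gives the claim. Thus
\[
q_B(u)=\sum_{e=(i,k)\in B}g_e[u]_{ik}-\sum_{k\ne p}\lambda_k|u_k|^2+g|u_p|^2
\]
is non-negative and vanishes on the null vector.

Now we test $q_B$ on $u_i=G_{ip}$. The principal minor of $G$ with indices $p,i,k$ is zero, i.e.
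\[
1+2\Re(G_{pi}G_{ik}G_{kp})=|G_{ip}|^2+|G_{kp}|^2+|G_{ik}|^2 .
\]
Hence $[u]_{ik}=1-|G_{ik}|^2$. As $u_p=1$ and $|u_k|\ge1$, we obtain
\begin{equation}
\label{budget}
\sum_{e=(i,k)\in B}g_e(|G_{ik}|^2-1)+\sum_{k\ne p}\lambda_k\le g .
\end{equation}

The last step follows the classical diamagnetic and Lyapunov inequalities. For any $u$,
\[
[u]_{ik}\ge(|u_i|-|u_k|)^2-(|G_{ik}|^2-1)|u_i||u_k| .
\]
Let $u$ be the null vector, and let $|u_k|$ be its largest component on $B$. Since $u_p=0$ and the resistance of $B$ between $p$ and $k$ is $R_k-R_p$, the equality $q_B(u)=0$ and \eqref{budget} give
\[
\frac{|u_k|^2}{R_k-R_p}\le\sum_{e\in B}g_e(\nabla|u|)^2\le g|u_k|^2 .
\]
This means $\gamma(R_k-2R_p)\ge a_1$, as required.

\noindent{\bf Theorem 2.} Let the grid be homogeneous with angle $\phi$, of arbitrary topology, and let $\rho\le|z_0|\cos(\phi_0-\phi)$. Then
\[
P_{\max}=\frac{\cos(2\phi-\phi_0)}{4|z_0|\sin^2(\phi_0-\phi)} .
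\]
In particular, for such networks $F$ is convex if and only if $\phi=\phi_0$.\\
{\bf Proof.} Lemma 2 gives \eqref{cond} with $\omega=0$, so $P_{\max}\ge P_*$. For $\phi\ne\phi_0$ Theorem 1 gives the reverse inequality.

For a radial grid the assumption on $\rho$ always holds. In the usual case $\phi<\phi_0$ the threshold is positive, so the convex part contains every solvable regime with net consumption. As the supply becomes purely reactive, the formula tends to $\tan\phi/(2|z_0|)$. For $\phi=\phi_0$ the assumption says that within each meshed block the short-circuit impedance at most doubles.

\subsection{Grids with arbitrary $r/x$ ratios}
For an inhomogeneous grid we replace the matrix $G$ by a Cayley transform of $c$. To control the resulting products we need an inequality of Opial type on graphs.

\noindent{\bf Lemma 3.} If $h_1=u_1=0$, then $E(hu)\le2R\,E(h)E(u)$.\\
{\bf Proof.} Extend $h$ linearly along the lines, and let the measure $\nu$ spread the mass $g_e|\nabla h|^2$ uniformly over each line $e$. Since $\nabla(h^2)$ is $2\nabla h$ times the mean of $h$ on the line, $E(h^2)\le4\int|h|^2d\nu$.

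For $0\le t\le\max|h|$ the function $\min(|h|,t)$ vanishes at bus $1$, equals $t$ at some bus, and has energy at most $\nu\{|h|<t\}$. By \eqref{res}, $t^2\le R\,\nu\{|h|<t\}$. Therefore
\begin{align*}
\int|h|^2d\nu&\le R\,(\nu\times\nu)\{(x,x'):|h(x')|<|h(x)|\}\\
&\le R\,E(h)^2/2 .
\end{align*}
So $E(h^2)\le2RE(h)^2$. In the general case normalize $E(h)=E(u)=1$. From $4hu=(h+u)^2-(h-u)^2$ we get
\[
4\sqrt{E(hu)}\le\sqrt{2R}\,\big(E(h+u)+E(h-u)\big)=4\sqrt{2R}.
\]

\noindent{\bf Lemma 4.} For any grid, every flat triple with $\Delta>0$ satisfies
\[
2R\gamma\ge\frac{\sin^2\Delta}{\sin\Delta+8\tan\epsilon} .
\]
{\bf Proof.} Let $\tau=\tan\epsilon$. By the definition of the phases,
\begin{equation}
\label{sector}
\Big|\sum_e\Im y_e|\nabla f|^2\Big|\le\tau E(f).
\end{equation}
Put $m=\Re c_1-\tau|\Im c_1|=\sin\Delta/\cos\epsilon$. Choose $d\ge0$ such that $b=c_1^*+d$ differs from all $-c_i$, and set
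\[
h_i=\frac{c_i-c_1}{c_i+b},\qquad f^*=(1-h)u,\qquad w=hu .
\]
Here $h_1=0$, and $h_i\ne1$ since $c_1+b>0$. We have $cf^*=c_1u+bw$, so the first term of \eqref{q} equals
\begin{multline*}
\sum_e\Re(c_1y_e)|\nabla u|^2-\sum_e\Re(by_e)|\nabla w|^2\\
+\Re\sum_e(dy_e+2jc_1^*\Im y_e)\nabla w\nabla u^* .
\end{multline*}
Let $L=2\tau+d/\cos\epsilon$. By \eqref{sector} the first sum is at least $mE(u)$, and the second lies between $(m+d)E(w)$ and $(m+L)E(w)$. Also by \eqref{sector}, the forms with coefficients $\Im y_e$ and $y_e$ have norms at most $\tau$ and $1/\cos\epsilon$ relative to $E$. So the third sum is at most $L\sqrt{E(w)E(u)}$ in modulus.

Let $M=\sum\mu_i|1-h_i|^2$. Non-negativity of the form at $u=\mathbf 1$ gives
\[
\gamma\ge(m+d)E(h)+M .
\]
Now let $u$ correspond to the null vector, normalized by $E(u)=1$, and put $X^2=E(w)$. Then $X^2\le2RE(h)$ by Lemma 3, while $q(f)=0$ and \eqref{res} give $RM\ge m-LX-(m+L)X^2$. Hence
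\[
R\gamma\ge\frac{m+d}2X^2+\max\{0,\ m-LX-(m+L)X^2\}.
\]
The right side decreases until $X=m/(m+L)$, where the second term vanishes, and increases afterwards. Thus
\[
2R\gamma\ge(m+d)m^2/(m+L)^2 ,
\]
and by continuity this holds for every $d\ge0$.

If $m\ge2\tau$, take $d=0$. The bound is then at least $m^2/(m+6\tau)$, and $m\ge\sin\Delta$. If $m<2\tau$, take $d=2\tau-m$. Then $m+L\le4\tau/\cos\epsilon$ and the bound is at least $\sin^2\Delta/(8\tau)$. The claim follows in both cases.

For a tree we also use a quantity which vanishes when the grid is homogeneous. Let $\zeta_p$ be the impedance of the path from bus $1$ to bus $p$, and let $\eta$ be the maximum of $|\Im(\zeta_pe^{-j\phi_e})|/|z_0|$ over all lines $e$, where $p$ is the upstream end of $e$.

\noindent{\bf Theorem 3.} Let $\omega$ be admissible, and assume one of the following.

(a) The grid has arbitrary topology, $\cos(\delta+\omega)\ge2\kappa$, and
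\[
\sin\omega\,\big(\cos(\delta+\omega)-2\kappa\big)\ge4\kappa\tan\epsilon\,(1+3\sin^2\omega).
\]

(b) The grid is a tree and $\sin\omega\cos(\delta+\omega)\ge\eta$.

\noindent Then $P_*(\omega)\le P_{\max}\le P_*$.\\
{\bf Proof.} By Theorem 1 and Lemma 1 it suffices to check \eqref{cond} for a flat triple with $\Delta>\omega$.

(a) Put $\xi=\sin\Delta$. From $\cos\Delta\ge1-\xi^2$ and $(\xi\cos\omega-2\sin\omega)^2\ge0$ we get
\[
4\sin\omega\sin(\Delta-\omega)\le(1+3\sin^2\omega)\xi^2 .
\]
The assumption then gives
\[
16\kappa\tan\epsilon\,\sin(\Delta-\omega)\le(\cos(\delta+\omega)-2\kappa)\xi^2 .
\]
Adding $2\kappa\xi\sin(\Delta-\omega)\le2\kappa\xi^2$ yields
\[
2\kappa(\xi+8\tan\epsilon)\sin(\Delta-\omega)\le\xi^2\cos(\delta+\omega),
\]
and \eqref{cond} follows from Lemma 4.

(b) The reduction to one block in Lemma 2 does not use homogeneity. On a tree it produces a line $e=(p,k)$ whose matrix entry vanishes, $c_py_e+(c_ky_e)^*=0$. Testing the form on the indicator of the subtree rooted at $k$ gives $\Re(c_ky_e)\ge0$. Hence $\Re(c_pe^{-j\phi_e})\le0$, whereas $\Re(c_1e^{-j\phi_e})\ge\sin\Delta$. In particular $c_p\ne c_1$.

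For $I\in\mathbb C$ take $f$ with $f_1=1$ and $Yf=I(\mathbf e_p-\mathbf e_1)$. Then $f_p=1+\zeta_pI$ and
\[
0\le\gamma+\Re\big((c_p-c_1)I\big)+\Re(c_p\zeta_p^*)|I|^2 .
\]
So $|c_p-c_1|^2\le4\gamma\Re(c_p\zeta_p^*)$, and $c_p\neq0$. The angle between $c_1$ and $c_p$ is at least $\Delta$, so the left side is at least $4|c_p|\sin^2(\Delta/2)$. Since $\Re(\zeta_pe^{-j\phi_e})\ge0$, we also have $\Re(c_p\zeta_p^*)\le|c_p|\eta|z_0|$. Therefore $\eta>0$ and
\[
\eta|z_0|\gamma\ge\sin^2(\Delta/2)\ge\sin\omega\sin(\Delta-\omega),
\]
which implies \eqref{cond}.

We note two consequences. First, fix $\phi_0,\alpha,\beta$ with $\delta>0$. For small $\kappa$ condition (a) holds with $\omega=O(\kappa)$, so
\[
|z_0|P_{\max}=|z_0|P_*-O(\kappa),
\]
with a constant depending only on the three angles. For instance, if $\phi_0=80^\circ$, $\alpha=35^\circ$, $\beta=50^\circ$ and $\kappa\le0.1$, we can take $\omega=8.5^\circ$. Then $0.34\le|z_0|P_{\max}\le0.50$ for any number of buses and loops.

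Second, fix $z_0$, the graph and all $|z_e|$, and let the line angles tend to $\phi_0$. Suppose that the grid is a tree, or that the limiting value of $\kappa$ is below $1/2$. Then (b) or (a) holds with $\omega=O(\delta)$, so $P_{\max}$ is of exact order $\delta^{-2}$. For these networks this confirms the expectation of \cite{DT} that an almost homogeneous network has a very large convex part.

\subsection{Radial 4-bus model}
The correction $\omega$ in Theorem 3 cannot be dropped. Take the path $0,1,2,3$, where the line $(1,2)$ has admittance $y$ and angle $\beta$, and the line $(2,3)$ has angle $\alpha<\beta\le\phi_0$. For small $\Delta>0$ we minimize $\Re\,c^\dagger S$ with $c_2=c_3=je^{j\alpha}$ and $c_1=c_2e^{-j\Delta}$.

This function does not depend on $V_3$. Eliminating $V_2$ leaves the supply term and $-|y|^2|c_1-c_2|^2|V_1|^2/(4\Re(c_2y))$. Hence $V_1=w_{\alpha-\Delta}+O(\Delta^2)$ and $V_2-V_1=O(\Delta)$. As $V_3$ varies, the injections sweep a paraboloid, which is a face of $F$ and is not convex near any of its points. At $V_3=V_2$ we have $P_{\rm tot}=P(\alpha-\Delta)+O(\Delta^2)$. Since $P'(\alpha)>0$, this gives $P_{\max}<P_*$.

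\section{Convexity of Real Solvability Set}
\label{sec4}
The real solvability set is the projection of $F$ on $(P_1,\dots,P_n)$. Its convexity for trees and for purely resistive networks was shown in \cite{DT}. Lemma 4 covers lossy meshed networks with a small supply conductance. For them it is enough to release one reactive injection.

\noindent{\bf Theorem 4.} Let the grid have arbitrary topology and $r/x$ ratios, and let
\[
2\kappa\cos\phi_0\,(\cos\beta+8\tan\epsilon)\le\cos^2\beta .
\]
Then the projection of $F$ which omits only $Q_1$ is convex, and so is the real solvability set.\\
{\bf Proof.} Repeat the proof of Lemma 1 with the coordinate $Q_1$ deleted. Compactness persists because $P_{\rm tot}$ is still fixed. Now $c_1$ is real, and \eqref{CS} with $f=\mathbf 1$ gives $\Re(c_1y_0)>0$, so $c_1=1$. If $H$ were singular, \eqref{gamma} would give a flat triple with $\sin\Delta=\cos\beta$ and $|z_0|\gamma<\cos\phi_0$. This contradicts Lemma 4. Hence $F$ and the convex set $K$ have the same projection.

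For any given grid and $|z_0|$ the condition holds once the $x/r$ ratio of the supply is large enough. As in \cite{DT}, the voltage magnitudes are not bounded from above here.

\section{Solvability Set Beyond the Threshold}
\label{sec5}
\subsection{Volume of the solvability set}
Theorem 1 exhibits one non-convex face. In fact, at large injections almost all of the convex hull is unsolvable.

\noindent{\bf Theorem 5.} For every inhomogeneous network, the fraction of the volume of ${\rm conv}F\cap\{|S|\le\lambda\}$ occupied by $F$ tends to zero as $\lambda\to\infty$.\\
{\bf Proof.} Let $T(V)=(S(V)+S(-V))/2$ be the quadratic part of $S$. Its image $\Sigma$ is a closed cone contained in ${\rm conv}F$. Since $T$ is invariant under a common rotation of all voltages, $\Sigma$ is a polynomial image of $\mathbb R^{2n-1}$ and has measure zero. From $S-T=-y_0^*V_1\mathbf e_1$ we get
\begin{equation}
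\label{near}
{\rm dist}(S,\Sigma)\le C'(1+|S|)^{1/2},\qquad S\in F .
\end{equation}
So $F\cap\{|S|\le\lambda\}$ has volume $o(\lambda^{2n})$.

It remains to see that the cone ${\rm conv}\Sigma$ has interior points. Otherwise $H=0$ for $\mu=0$ and some $c\neq0$. Then $\Re(c_1y_0)=H(\mathbf 1)=0$, and $H\mathbf 1=0$ makes $c$ constant. The off-diagonal entries give $\Re(c_1y_e)=0$ for all $e$, so the network is homogeneous.

\subsection{Holes of star networks}
By a {\it hole} we mean a connected component of the complement of $F$ which is contained in ${\rm conv}F$. A hole need not be bounded, and those constructed below extend to infinity. We use the two voltage solutions at each leaf of a star to encode Boolean functions. Stars were used in a similar spirit in the hardness proof of \cite{LGV}.

\noindent{\bf Theorem 6.} Let the grid be a star of $n-1$ identical lines centered at the substation, whose angle differs from $\phi_0$ by any non-zero amount. Then $F$ has at least $2^{(1-o(1))n^2}$ holes. No network with $n$ PQ-buses has more than $2^{(4+o(1))n^2}$ holes.\\
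{\bf Proof.} Multiplying all admittances by one complex number, we may assume $y_e=1$ and $z_0=r+jx$ with $r>0$, $x\ne0$. Let $v=|V_1|^2>0$. At a leaf $k$ we have $S_k=s_k+|s_k|^2/v$, where $s_k=V_1(V_k-V_1)^*$. Hence
\[
s_k=jQ_k-\frac v2\pm\sqrt{d_k(v)},\quad d_k(v)=\frac{v^2}4+vP_k-Q_k^2 .
\]
For a vector of signs $\sigma$ put
\[
s_\sigma(v)=P_1+jQ_{\rm tot}-\frac{(n-1)v}2+\sum_{k\ge2}\sigma_k\sqrt{d_k(v)} .
\]
The equation at the substation is $V_1=v-z_0^*s_\sigma(v)$. Thus $S\in F$ whenever, for some $\sigma$ and $v>0$, all $d_k(v)\ge0$ and
\begin{equation}
\label{star}
|v-z_0^*s_\sigma(v)|^2-v=0 .
\end{equation}

Let $\bar v=|z_0|^2Q_{\rm tot}/x$. When $\bar v>0$ and all $d_k(\bar v)\ge0$, the expression
\[
\ell_S(\sigma)=s_\sigma(\bar v)-y_0^*\bar v
\]
is a real affine function of $\sigma$. If it vanishes at some $\sigma$, then $S\in F$. Indeed, all $d_k$ stay non-negative for $v\ge\bar v$. The left side of \eqref{star} is negative at $\bar v$ and tends to $+\infty$, because $s_\sigma(v)/v$ has a real non-positive limit.

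Let $\chi(\sigma)={\rm sign}(b_1+\sum_{k\ge2}b_k\sigma_k)$, where $b_k>0$ for $k\ge2$ and the sum never vanishes. Assume that $\chi$ depends on all its variables. Let $O_\chi$ be the set of $S\notin F$ with $\bar v>0$, all $d_k(\bar v)>0$ and ${\rm sign}\,\ell_S=\chi$. These sets are open and pairwise disjoint. We show that each contains a hole.

First, $O_\chi$ is closed in the complement of $F$. Let $S\notin F$ be a limit point. If $\bar v>0$ at $S$, then $\ell_S$ has no zeros, so its sign is $\chi$. As $\chi$ depends on every variable, all $d_k(\bar v)>0$, and $S\in O_\chi$. If $\bar v=0$, passing to the limit in $d_k(\bar v)>0$ gives $Q_k=0$ and $P_k\ge0$ at all leaves. Then $Q_1=Q_{\rm tot}=0$, and $P_1=0$ because $\chi$ takes both signs. But this $S$ is solved by $V_1=0$, $V_k=\sqrt{P_k}$, a contradiction.

Second, $O_\chi\subset{\rm conv}F$. The voltages with $|V_1|^2=\bar v$ and signs $\sigma$ give $T(V)=S-\ell_S(\sigma)\mathbf e_1$. Since $\ell_S$ takes both signs, $S\in{\rm conv}\Sigma$.

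Third, $O_\chi$ is not empty. Take $Q_k=0$ and $P_k=b_k^2-1/4$ at the leaves, and choose $S_1$ so that $\bar v=1$ and $\ell_S=b_1+\sum b_k\sigma_k$. An equality $T(V)=S$ would force $|V_1|^2=\bar v$ and a zero of $\ell_S$, so $S\notin\Sigma$. By \eqref{near}, $\lambda S\notin F$ for large $\lambda$. As $\ell_{\lambda S}=\lambda\ell_S$, these points lie in $O_\chi$.

By Zuev's theorem \cite{Zuev} there are $2^{(1-o(1))N^2}$ linear threshold functions of $N$ Boolean variables. Each non-constant one arises from a function with positive weights that depends on all its variables, by one of at most $3^N$ choices of variables and signs. The number of the latter functions does not decrease with the number of variables, as conjunction with a new variable shows. With $N=n-1$ this proves the lower bound.

For the upper bound, the boundary of $F$ consists of critical values of \eqref{PF}. The Jacobian determinant has degree at most $2n$ and is non-zero at $V=\mathbf 1$. By the B\'ezout inequality the graph of $S$ over its complex zero set has degree at most $2n4^n$. Projection does not increase the degree, and a proper subvariety lies in a hypersurface of no larger degree \cite{Heintz}. So a non-zero real polynomial of degree $d\le2n4^n$ vanishes on the boundary of $F$. The complement of its zero set in $\mathbb R^{2n}$ has at most $6(2d)^{2n}$ components \cite{Warren}, and every hole contains one of them.

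\section{Conclusion}
\label{sec6}
For a network with one supply line, any mismatch of the $r/x$ ratios destroys convexity no later than at the total injection $P_*$ (Theorem 1). This value is exact for homogeneous grids with $\rho\le|z_0|\cos\delta$ (Theorem 2), and asymptotically exact for all grids as $\kappa\to0$ (Theorem 3). If the supply conductance is small, one free reactive injection restores global convexity (Theorem 4). With all injections prescribed, the solvability set of an inhomogeneous network is thin at infinity and can have $2^{\Theta(n^2)}$ holes (Theorems 5 and 6).

We have not obtained a lower bound on $P_{\max}$ when the meshed parts have an impedance much larger than that of the supply. It would be useful to know the best constant in Lemma 2, and whether limits on the exports of individual feeders can replace the limit on $P_{\rm tot}$ in that regime. Networks with several lines at the slack bus, including the ring discussed in \cite{DT}, are outside our model. So are shunts, thermal limits and upper voltage limits.

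\end{document}
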